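\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bx}{\boldsymbol{x}}

\title{Quantum Algorithm for Matrix Logarithm by Geometric Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xiang gave a quantum algorithm that prepares $|f\rangle=\log(A)|b\rangle/\|\log(A)|b\rangle\|$ for a sparse matrix with $\|A-I\|<1$. Their complexity theorem rests on a linear solver built from a Chebyshev approximation of $1/x$, and later treatments rest on quantum signal processing. In this paper, we prove the theorem, with slightly smaller logarithmic factors, by summing finite geometric series. A block-encoded matrix is a direct summand of the mean of two unitaries, so it can be inverted by inverting $I-W$ for a unitary $W$. The error bound and the success probability are recovered with their original constants.
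\end{abstract}

\section{Introduction}
Since the work of Harrow, Hassidim and Lloyd \cite{HHL}, linear solvers have served as subroutines in many quantum algorithms. Childs, Kothari and Somma \cite{CKS} made their cost polylogarithmic in the inverse error by means of linear combinations of unitaries (LCU). To recall this method, call a unitary $V$ a block-encoding of $B$, with $a$ ancilla qubits, if
$$ B=(\langle 0^a|\otimes I)\,V\,(|0^a\rangle\otimes I). $$
Given unitaries $U_k$ and weights $c_k\ge0$ of sum $1$, prepare $\sum_k\sqrt{c_k}|k\rangle$, apply $U_k$ conditioned on $k$, and undo the preparation. The result is a block-encoding of $\sum_kc_kU_k$. For example, if $U_A$ block-encodes $A/\alpha$, then combining $U_A$ and $-I$ in the ratio $\alpha:1$ gives a block-encoding $U$ of $(A-I)/(1+\alpha)$.

Takahira et al.\ \cite{tosu20} computed matrix functions by discretizing an integral and solving one block diagonal system. Zhang and Xiang \cite{ZX} adapted this plan to the logarithm. For a $d$-sparse matrix $A\in\mathbb{C}^{N\times N}$, put
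$$ r=\|A-I\|<1,\qquad \kappa'=\frac1{1-r}. $$
Their main theorem \cite[Theorem 6]{ZX} states that, with $M$ nodes and solver error $\epsilon'$, the algorithm takes $O(d\kappa'^2\log^2(d\kappa'/\epsilon'))$ queries to $A$, $O(\kappa'\log(d\kappa'/\epsilon'))$ preparations of $|b\rangle$, and
$$ O\left(d\kappa'^2\log^2\frac{d\kappa'}{\epsilon'}\left[\log(MN)+\log^{5/2}\frac{d\kappa'}{\epsilon'}\right]+L\right) $$
gates, where $O(L)$ is the cost of $U$. Their Theorems 4 and 5 bound the error and the success probability.

Most of the work in that proof is done by \cite[Theorem 4]{CKS}. There one passes to a Hermitian matrix, decomposes a quantum walk into invariant planes, expands an approximation of $1/x$ in Chebyshev polynomials, and truncates the expansion by a binomial tail bound. The block-encoding versions in \cite{tosu21,MW} use quantum singular value transformation \cite{GSLW} instead, which needs both a bounded polynomial approximation of $1/x$ and the existence of phase factors. Wang et al.\ \cite[Section 5.4]{WLCL} use the Taylor series, but start from a block-encoding of $(A-I)/\rho$ with $\rho<1$. The sparse oracles lose a factor of order $d$, and the usual remedy \cite[Theorem 30]{GSLW} is again singular value transformation. Solvers faster than the one needed here are also known \cite{Costa,GJL,BHK}. Our aim is a short proof rather than the best bound.

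In this work, we keep the outline of the algorithm of \cite{ZX} and replace the solver by the identity
$$ \begin{pmatrix}B&0\\0&B'\end{pmatrix}=\frac{V+RVR}{2}=\frac12V(I-W),\qquad W=-V^\dagger RVR, $$
where $B,B'$ are the diagonal blocks of $V$ and $R=\mathrm{diag}(I,-I)$. The factor $I-W$ is then inverted by a geometric sum. No Hermitian dilation, invariant planes, Chebyshev expansion, tail bound or phase factors are involved.

The ingredients have earlier sources. The operator $W$ is the iterate of oblivious amplitude amplification \cite{BCCKS14}, and the relation between $B$ and $B'$ is a fragment of the cosine-sine decomposition (see \cite{TT}). Approximating $1/x$ by $(1-\text{filter})/x$ is the starting point of \cite{CKS}. Our filter is that of repeated phase estimation \cite{MNRS}, and filters are realized as an LCU of walk steps in \cite{Costa}. Our contribution is to perform the division by $I-W$ itself. The quotient then has nonnegative coefficients and the right degree, so nothing has to be truncated.

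We now fix the model, which is that of \cite{ZX}. Let $N=2^n$, let $\|\cdot\|$ be the 2-norm, and suppose that $\kappa'$ is known and $\log(A)|b\rangle\ne0$. The oracle $\mathcal{P}_b$ prepares $|b\rangle$. The oracle $\mathcal{P}_A$ provides
$$ O_A|i,k,z\rangle=|i,k,z\oplus A_{ik}\rangle,\qquad O_\nu|k,h\rangle=|k,\nu(k,h)\rangle, $$
where entries are written in fixed-point binary and $\nu(k,1),\dots,\nu(k,d)$ are distinct indices covering the nonzero positions of column $k$. It also provides such a list $\nu'(i,\cdot)$ for row $i$. For Hermitian $A$ one takes $\nu'=\nu$; for other $A$, the row lists are implicit in the Hermitian dilation used in \cite{ZX}. Inverse and controlled calls count as queries, and gates are arbitrary one- and two-qubit gates. Work qubits that return to $|0\rangle$ on every input are omitted from the notation.

The only quantum algorithm that we quote is amplitude amplification.

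\begin{theorem}[{\cite[Section 2]{BHMT}}]\label{amp}
Let a circuit on $w$ qubits map $|0^w\rangle$ to $\sin\theta\,|0^a\rangle|\psi\rangle+\cos\theta\,|\Phi\rangle$, where $|\psi\rangle,|\Phi\rangle$ are unit vectors and $(\langle0^a|\otimes I)|\Phi\rangle=0$. For odd $k\geq1$, the same state with $k\theta$ in place of $\theta$ is obtained from $k$ uses of the circuit or its inverse and $O(kw)$ further gates.
\end{theorem}

Section 2 treats the quadrature and Section 3 recalls the algorithm. Sections 4 and 5 condense the error and probability estimates of \cite{ZX}. Section 6 constructs the solver and proves the main theorem, and Section 7 concludes.

\section{Approximation by quadrature}
Put $X=I-A$. Since $\|X\|<1$, the principal logarithm is given by its Taylor series \cite[Chapter 11]{Higham}:
$$ \log(A)=-\sum_{k\ge0}\frac{X^{k+1}}{k+1}=-X\int_0^1(I-tX)^{-1}\,dt. $$
Let $M=2^m$. For $0\le j<M$, take nodes $\tau_j\in[0,1]$ and weights $\omega_j>0$ of sum $1$, and define
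$$ A_j=I-\tau_jX,\qquad f_M(A)=-X\sum_j\omega_jA_j^{-1},\qquad e_k=\frac1{k+1}-\sum_j\omega_j\tau_j^k. $$

\begin{lemma}\label{quad}
We have $\|f_M(A)-\log(A)\|\le\epsilon_{M,A}:=\sum_{k\ge0}|e_k|\,r^{k+1}$.
\end{lemma}

\begin{proof}
Substituting $A_j^{-1}=\sum_k\tau_j^kX^k$ gives $f_M(A)-\log(A)=\sum_ke_kX^{k+1}$.
\end{proof}

\begin{remark}
Everything below holds for any such rule. For the Gauss-Legendre rule, $\epsilon_{M,A}$ is exactly the constant of \cite{ZX}, which is taken there from \cite{KL,DMP}. Indeed, for smooth $\varphi$ the integral minus the Gauss sum is a positive multiple of $\varphi^{(2M)}(\xi)$ for some $\xi\in(0,1)$ \cite[Section 2.7]{DR}. Hence all $e_k\ge0$, and $\epsilon_{M,A}=f_M(1-r)-\log(1-r)$. Also $e_k=0$ for $k<2M$, so $f_M(1+x)$ is the $(M,M)$ Pad\'e approximant of $\log(1+x)$.
\end{remark}

\section{Quantum algorithm}\label{algorithm}
Define
$$ \bA=\sum_j|j\rangle\langle j|\otimes A_j,\qquad \bb=\frac1{\sqrt M}\sum_j|j\rangle|b\rangle,\qquad \bx=\bA^{-1}\bb,\qquad |\bx\rangle=\frac{\bx}{\|\bx\|}. $$
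Since $\|\bA-I\|\le r$, the singular values of $\bA$ lie in $[1/\kappa',2]$. In particular,
\begin{equation}\label{normx}
1/2\le\|\bx\|\le\kappa'.
\end{equation}
With $C_M=1/\max_j\omega_j$, the algorithm of \cite{ZX} runs as follows.

\begin{description}
\item[Step 1.] Prepare a state $|\tilde{\bx}\rangle$ with $\||\tilde{\bx}\rangle-|\bx\rangle\|\le\epsilon'$.
\item[Step 2.] Conditioned on $j$, rotate a new qubit so that $|0\rangle$ has amplitude $C_M\omega_j$. Then apply $H^{\otimes m}$ to the register of $j$.
\item[Step 3.] Apply the block-encoding $U$ of $(A-I)/(1+\alpha)$ to the $n$-qubit register.
\item[Step 4.] Measure all other qubits, and accept if every outcome is $0$.
\end{description}

Multiplying these operations, we see that the accepted, unnormalized vector is
\begin{equation}\label{accepted}
\frac{C_M}{(1+\alpha)\sqrt M}\,S|\tilde{\bx}\rangle,\qquad\text{where}\quad S=\sum_j\omega_j\langle j|\otimes(A-I).
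\end{equation}
Its normalization is the output $|\tilde f\rangle$. Its squared norm $\tilde p$ is the probability of acceptance once Step 1 is complete.

For a general rule we follow \cite{ZX} in charging nothing for looking up $\tau_j$ and $O(1)$ gates for the rotation in Step 2. The remark in Section \ref{total} gives a rule for which this convention is not needed.

\section{Error estimates}
For nonzero vectors $v$ and $y$, both $v/\|v\|$ and $y/\|y\|$ lie within $\|v-y\|/\|v\|$ of $y/\|v\|$. This gives the familiar inequality
\begin{equation}\label{normalize}
\left\|\frac v{\|v\|}-\frac y{\|y\|}\right\|\le\frac{2\|v-y\|}{\|v\|}.
\end{equation}

\begin{theorem}\label{error}
Let $K=\|\log(A)|b\rangle\|/\kappa'$ and $\delta_M=r(\sum_j\omega_j^2)^{1/2}$. The output satisfies
$$ \big\||f\rangle-|\tilde f\rangle\big\|\le\epsilon:=\frac2K\left(\epsilon_{M,A}+\sqrt M\delta_M\epsilon'\right). $$
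\end{theorem}

\begin{proof}
Put $v=\log(A)|b\rangle$ and $y=\sqrt M\,\|\bx\|\,S|\tilde{\bx}\rangle$. We have $\sqrt MS\bx=f_M(A)|b\rangle$ and $\|S\|=\delta_M$. By Lemma \ref{quad} and (\ref{normx}),
\begin{equation}\label{vy}
\|v-y\|\le\epsilon_{M,A}+\kappa'\sqrt M\delta_M\epsilon'\le\frac\epsilon2\|v\|.
\end{equation}
Since $|\tilde f\rangle=y/\|y\|$, the claim follows from (\ref{normalize}).
\end{proof}

\section{Success probability}
Theorem \ref{error} has content only for $\epsilon<2$. In that range the same estimate bounds $\tilde p$.

\begin{theorem}\label{prob}
If $\epsilon<2$, then
$$ \tilde p\ge\left(1-\frac\epsilon2\right)^2\left(\frac{C_MK}{(1+\alpha)M}\right)^2. $$
\end{theorem}

\begin{proof}
By (\ref{accepted}), $\sqrt{\tilde p}=\frac{C_M}{(1+\alpha)M}\cdot\frac{\|y\|}{\|\bx\|}$. By (\ref{vy}) and (\ref{normx}), the last factor is at least $(1-\epsilon/2)K$.
\end{proof}

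\section{Linear solver by geometric sums}
It remains to carry out Step 1. We first invert an arbitrary block-encoded matrix, then encode $\bA$, and finally count the cost.

\subsection{The inverse of a block}

\begin{lemma}\label{inverse}
Let $V$ be a block-encoding of an invertible matrix $B$ with $a\ge1$ ancilla qubits. Let $\|B^{-1}\|\le\gamma$, and let $\ell\ge1$ be an integer. Then there are a matrix $G$ and a number $0<\lambda\le2\ell\gamma$ such that
$$ \|I-GB\|\le2^{-\ell}, $$
and $G/\lambda$ has a block-encoding made of $O(\ell\gamma)$ uses of $V$ and $V^\dagger$ and $O(a\ell\gamma)$ gates.
\end{lemma}

\begin{proof}
Split the space according to whether the ancillas are all zero, and write
$$ V=\begin{pmatrix}B&*\\Y&B'\end{pmatrix},\qquad R=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad D=\begin{pmatrix}B&0\\0&B'\end{pmatrix},\qquad W=-V^\dagger RVR. $$
Since $V+RVR=2D$, we have
\begin{equation}\label{key}
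I-W=2V^\dagger D.
\end{equation}
Unitarity of $V$ gives $B^\dagger B=I-Y^\dagger Y$ and $B'B'^\dagger=I-YY^\dagger$. So the square matrices $B$ and $B'$ have the same least singular value $\sqrt{1-\|Y\|^2}$, and therefore $\|(I-W)^{-1}\|\le\gamma/2$.

Let $J=\lceil2\gamma\rceil$, which is at least $2$ because $\|B\|\le1$. Put $g(z)=(1+z+\dots+z^{J-1})/J$. As $W$ is unitary,
\begin{equation}\label{half}
\|g(W)\|=\frac1J\left\|(I-W^J)(I-W)^{-1}\right\|\le\frac\gamma J\le\frac12.
\end{equation}
Write $g(z)^\ell=\sum_k\pi_kz^k$. The $\pi_k$ are nonnegative and sum to $1$, so
$$ q(z):=\frac{1-g(z)^\ell}{1-z}=\sum_{k\geq1}\pi_k\,(1+z+\dots+z^{k-1}) $$
is a polynomial of degree less than $\ell J$ with coefficients $q_k\ge0$. Their sum is $q(1)=\ell g'(1)=\ell(J-1)/2\le\ell\gamma$. By (\ref{key}),
$$ 2q(W)V^\dagger\cdot D=q(W)(I-W)=I-g(W)^\ell. $$
Let $G$ be the upper left block of $2q(W)V^\dagger$. Since $D$ is block diagonal, $I-GB$ is the upper left block of $g(W)^\ell$. By (\ref{half}), its norm is at most $2^{-\ell}$.

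Finally, put $\lambda=2q(1)$. To block-encode $G/\lambda$, apply $V^\dagger$ and then the LCU circuit for $q(W)/q(1)$, with the exponent stored in unary as in \cite{BCCKS15}. The state $\sum_k\sqrt{q_k/q(1)}\,|1^k0^{\ell J-k}\rangle$ is prepared by one rotation per qubit, each after the first controlled by the preceding qubit. Each of these $\ell J$ qubits then controls one copy of $W$. A controlled $R$ costs $O(a)$ gates.
\end{proof}

\subsection{The block-encoding of $\bA$}
The next lemma is the usual encoding of a sparse matrix (compare \cite[Lemma 48]{GSLW}), with amplitudes produced by comparisons as in \cite{BCCKS14,SLSB}. We include the proof to make the gate count complete.

\begin{lemma}\label{encode}
For $0<\eta\le1/2$, there is a matrix $\tilde{\bA}$ with $\|\tilde{\bA}-\bA\|\le\eta$ such that $\tilde{\bA}/(4d)$ has a block-encoding using $O(1)$ queries to $\mathcal{P}_A$ and $O(\log(MN)+\log^2(d/\eta))$ gates and ancilla qubits.
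\end{lemma}

\begin{proof}
On input $|j,i,k\rangle$, query $A_{ik}$. Truncate $\tau_j$ and both parts of $A_{ik}$ towards zero to $s$ binary places, and from these values compute $z=(1-\tau_j)\delta_{ik}+\tau_jA_{ik}$. This takes $O(\log N+s^2)$ gates, and gives $|z|\le2$ and $z=(A_j)_{ik}+O(2^{-s})$.

Let $u$ range over $2^s$ equally spaced points of $[-2,2)$, and set $\mathrm{sgn}(0)=1$. For $x\in[-2,2]$, the mean of $\mathrm{sgn}(x-u)$ is $x/2+O(2^{-s})$. Hence the $2^{s+1}$ phases $\mathrm{sgn}(\mathrm{Re}\,z-u)$ and $\mathrm{i}\,\mathrm{sgn}(\mathrm{Im}\,z-u)$ have mean $z/4+O(2^{-s})$. Average them by LCU, using Hadamard gates and comparisons, and uncompute the arithmetic and the query. This block-encodes a diagonal matrix $\Delta$ whose entry at $|j,i,k\rangle$ is $(A_j)_{ik}/4+O(2^{-s})$.

Each of the isometries
$$ T|j,k\rangle=\frac1{\sqrt d}\sum_{h=1}^d|j,\nu(k,h),k\rangle,\qquad T'|j,i\rangle=\frac1{\sqrt d}\sum_{h=1}^d|j,i,\nu'(i,h)\rangle $$
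takes one query, $n$ ancilla qubits and $O(\log N)$ gates. So we can block-encode $\tilde{\bA}/(4d):=T'^\dagger\Delta T$. The matrix $\tilde{\bA}$ is block diagonal. The $(i,k)$ entry of its block $j$ is $(A_j)_{ik}+O(2^{-s})$ if $i$ is listed for column $k$ and $k$ is listed for row $i$. Otherwise that entry and $(A_j)_{ik}$ both vanish. Thus $\tilde{\bA}-\bA$ is $d$-sparse with entries $O(2^{-s})$, so its norm is $O(d2^{-s})$. Take $s=\log_2(d/\eta)+O(1)$.
\end{proof}

\subsection{Total complexity}\label{total}
We can now prove the main theorem. Each of its three bounds implies the corresponding bound of \cite[Theorem 6]{ZX}.

\begin{theorem}\label{main}
Let $A$ be $d$-sparse, not necessarily Hermitian, with $\|A-I\|<1$. Let $0<\epsilon'\le1/2$, and let $U$ cost $O(L)$ gates. Then Step 1 can be implemented so that it succeeds with probability at least $1/2$ and signals its success. The whole algorithm of Section \ref{algorithm} then makes
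$$ O\left(d\kappa'^2\log^2\frac1{\epsilon'}\right)\ \text{queries to }\mathcal{P}_A\qquad\text{and}\qquad O\left(\kappa'\log\frac1{\epsilon'}\right)\ \text{uses of }\mathcal{P}_b, $$
and its number of gates is
$$ O\left(d\kappa'^2\log^2\frac1{\epsilon'}\left[\log(MN)+\log^2\frac{d\kappa'}{\epsilon'}\right]+L\right). $$
\end{theorem}

\begin{proof}
Take $\ell=\lceil\log_2(4/\epsilon')\rceil$, and apply Lemma \ref{encode} with $\eta=\epsilon'/(16\ell\kappa')$. The singular values of $\tilde{\bA}$ are at least $1/\kappa'-\eta\ge1/(2\kappa')$. So Lemma \ref{inverse} applies to $B=\tilde{\bA}/(4d)$ with $\gamma=8d\kappa'$. Put $F=G/(4d)$ and $\Lambda=\lambda/(4d)\le4\ell\kappa'$. We obtain a block-encoding of $F/\Lambda$. In particular $\|F\|\le\Lambda$, and
$$ \|I-F\bA\|\le\|I-F\tilde{\bA}\|+\|F\|\eta\le2^{-\ell}+4\ell\kappa'\eta\le\epsilon'/2. $$
Hence $\tilde{\bx}:=F\bb=F\bA\bx$ satisfies $\|\tilde{\bx}-\bx\|\le\epsilon'\|\bx\|/2$. By (\ref{normalize}), its normalization $|\tilde{\bx}\rangle$ is within $\epsilon'$ of $|\bx\rangle$. By (\ref{normx}), $\|\tilde{\bx}\|\ge3/8$.

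Consider the circuit that prepares $\bb$ by $H^{\otimes m}\otimes\mathcal{P}_b$ and applies this block-encoding. It uses $\mathcal{P}_b$ once and the encoding of Lemma \ref{encode} $O(d\kappa'\ell)$ times. It produces $|\tilde{\bx}\rangle$, with all ancillas zero, with amplitude
$$ \sin\theta=\frac{\|\tilde{\bx}\|}{\Lambda}\ge\frac1{11\ell\kappa'},\qquad 0<\theta\le\frac\pi2. $$
Run Theorem \ref{amp} afresh for $k=1,3,9,\dots$, up to the first power of $3$ exceeding $11\ell\kappa'$, and stop as soon as the ancillas are measured to be zero. This list contains a $k$ with $k\theta\ge\pi/4$. The first such $k$ has $k\theta\le3\pi/4$, so $\sin^2k\theta\ge1/2$. Thus Step 1 succeeds with probability at least $1/2$.

In total the circuit is used $O(\kappa'\ell)$ times. This amounts to $O(\kappa'\ell)$ uses of $\mathcal{P}_b$ and $O(d\kappa'^2\ell^2)$ uses of the encoding of Lemma \ref{encode}, each costing $O(1)$ queries and $O(\log(MN)+\log^2(d\kappa'/\epsilon'))$ gates. The further gates of Lemma \ref{inverse} and Theorem \ref{amp} fit within the same total. Steps 2 and 3 add $O(\log M+L)$ gates.
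\end{proof}

\begin{remark}
As $M$ enters the cost only through $\log M$, the rectangle rule $\tau_j=j/M$, $\omega_j=1/M$ is already good enough. Since $t^k$ is nondecreasing on $[0,1]$ with values in $[0,1]$, this rule has $0\le e_k\le1/M$, so $\epsilon_{M,A}\le r\kappa'/M$. Moreover $\sqrt M\delta_M=r$ and $C_M=M$. For $M\ge\kappa'/\epsilon'$, Theorems \ref{error} and \ref{prob} give
$$ \epsilon\le\frac{4r\epsilon'}K,\qquad\text{and}\qquad \tilde p\ge\left(1-\frac\epsilon2\right)^2\frac{K^2}{(1+\alpha)^2}\quad\text{if }\epsilon<2. $$
Here the binary digits of $\tau_j$ are those of $j$, and the rotation in Step 2 is the identity. So no table of nodes or weights is needed.
\end{remark}

\section{Conclusion}
We have proved the complexity theorem of Zhang and Xiang, together with their error and probability bounds, without quoting a linear solver or any result on quantum signal processing. These are replaced by Lemma \ref{inverse}, whose proof consists of the identity $I-W=2V^\dagger D$ and two finite geometric sums. The argument treats Hermitian and non-Hermitian matrices alike. It also reduces $\log(d\kappa'/\epsilon')$ to $\log(1/\epsilon')$ in both query bounds, and the exponent $5/2$ to $2$ in the gate bound.

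\end{document}
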